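# Quadratic M-convex Function Minimization over the Integer Lattice —Hardness, Proximity Theorem, and Approximation Algorithm—

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moriguchi, Shioura, and Tsuchimura proved a proximity theorem for the integer minimizers of an M-convex function in real variables. Their algorithms require in addition that the restriction of the function to the lattice be M-convex. We ask how hard the problem is without this requirement. We treat strictly convex quadratic functions whose only constraint is a prescribed sum of the $n$ variables, and we measure objective values from the continuous optimum.

The problem is NP-hard to approximate within some constant factor. Nevertheless, a randomized rounding of the continuous minimizer has expected ratio $\mathrm O(\log n)$, and a variant has expected ratio $4$ if this minimizer is half-integral. We also prove a sequential proximity theorem with a bound smaller than one, which gives an exact algorithm using $\mathrm O(2^n)$ operations and polynomial space. Finally, for a fixed quadratic part, the largest error of the continuous relaxation is within an absolute constant factor of the weight of a minimum spanning tree.

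## 1 Introduction

M-convexity is defined both in integer variables and in real variables [18, 19]. The continuous relaxation approach of Moriguchi, Shioura, and Tsuchimura [17] rests on the fact that a function of the first kind extends to one of the second kind. The converse fails: restriction to the lattice may destroy M-convexity. This paper studies the minimization problem that arises in that situation.

**Two minimization problems** Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\chi_i$ be the $i$-th unit vector. A closed proper convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x(i)>y(i)$, there is a $j$ with $x(j)<y(j)$ such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))$$
for all sufficiently small $\alpha\ge0$. For a function on $\mathbf Z^n$, one requires the same inequality with $\alpha=1$.

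The minimization of an M-convex function on $\mathbf Z^n$ is called (MC). The $L_\infty$ proximity theorem of [17] is proved for a more general problem, in which $f$ is M-convex in real variables:
$$(\mathsf{GMC})\qquad\text{Minimize}\quad f(y)\qquad\text{subject to}\quad y\in\operatorname{dom}f\cap\mathbf Z^n .$$
In [17] this problem serves only as a device in a proof. Its complexity does not appear to have been examined.

**Quadratic functions** The applications in [17] have quadratic objective functions, and we concentrate on the quadratic case. Let (QMC) be the case of (GMC) in which $\operatorname{dom}f$ is a hyperplane $\{x\mid x(N)=r\}$ with $r\in\mathbf Z$, and $f$ is a strictly convex quadratic polynomial on it. Here $x(X)=\sum_{i\in X}x(i)$. After an integral translation we have $r=0$ and
$$f(x)=f(t)+Q(x-t),$$
where $t$ is the minimizer of the continuous relaxation and $Q$ is a positive definite quadratic form on the hyperplane.

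The *gap* of a feasible vector $y$ is $f(y)-f(t)=Q(y-t)$, and $\mathrm{OPT}$ denotes the smallest gap. Approximation ratios refer to the gap, so they are unaffected by adding a constant to $f$. If $f\ge0$, the same ratios hold for $f$ itself. We put $R_{ij}=Q(\chi_i-\chi_j)$.

**Example 1.1** (Indivisible supplies in a resistor network). Each node $i$ of a connected resistor network has a real demand $t(i)$ and receives an integral supply $y(i)$. The imbalance $y-t$ is carried by real currents, and we minimize the dissipated power. The instances of (QMC) are exactly those of this form (Proposition 2.1), and $R_{ij}$ is the effective resistance between $i$ and $j$. □

**Example 1.2** (Laminar functions). By a theorem of Hirai and Murota [8], the restriction of $f$ to the lattice is M-convex exactly when $R$ is a tree metric. Thus the algorithms for (MC) cover only the instances of (QMC) with a laminar objective function. For $n\ge4$ a generic instance is not of this kind. □

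**Our results** We first observe that (QMC) is intractable.

**Theorem 1.3** (Hardness). *There is a constant $\rho>1$ such that finding a solution to* (QMC) *with gap at most $\rho\,\mathrm{OPT}$ is NP-hard, even if $2t\in\mathbf Z^n$. Under the exponential time hypothesis,* (QMC) *cannot be solved in time $2^{o(n)}$ times a polynomial in the input length.*

The scheme of [17], rounding followed by improving exchanges, can stop at a gap of $(n-1)^2\,\mathrm{OPT}$ or more (Example 2.4). Our main result is that a different rounding procedure comes within a logarithmic factor of the optimum on every instance.

**Theorem 1.4** (Approximation).

(i) *A randomized algorithm using $\mathrm O(n^3)$ operations finds a solution to* (QMC) *with expected gap $\mathrm O(\log n)\cdot\mathrm{OPT}$.*

(ii) *If $Dt\in\mathbf Z^n$ for a positive integer $D$, a variant using $\mathrm O(n^3)$ operations has expected gap at most $D^2\,\mathrm{OPT}$.*

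The constant in (i) is absolute; in particular, it does not depend on the condition number of $Q$. For half-integral $t$, the two theorems show that a constant ratio is attainable but an approximation scheme is not, unless $\mathrm P=\mathrm{NP}$. We do not know whether a constant ratio is attainable for all $t$.

We next turn to exact solution. A feasible $y$ is a *local minimizer* if $f(y-\chi_i+\chi_j)\ge f(y)$ for all $i,j\in N$. An optimal solution may differ from $t$ by almost $(n-1)/2$ in one coordinate [17, Example 2.5]. The difference drops below one if the variables are fixed in a suitable order and the relaxation is solved again after each step.

**Theorem 1.5** (Sequential proximity theorem). *Given $Q$, the variables can be renumbered in $\mathrm O(n^3)$ operations so that the following holds for every $t$ and every local minimizer $y$ of* (QMC). *If $x^{(k)}$ minimizes $f$ over the real vectors that agree with $y$ in the coordinates $1,\dots,k-1$, then*
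$$|y(k)-x^{(k)}(k)|\le1-\frac1{n-k+1}\qquad(k=1,\dots,n).$$

**Corollary 1.6.** *The problem* (QMC) *has at most $2^{n-1}$ local minimizers. It can be solved deterministically with $\mathrm O(2^n)$ operations and polynomial space.*

Finally, we determine the worst-case error of the relaxation up to a constant factor. Let $\Gamma$ be the maximum of $\mathrm{OPT}$ over all $t$, with $Q$ fixed. Let $w$ be the weight of a minimum spanning tree of the complete graph on $N$ with edge weights $R_{ij}$.

**Theorem 1.7** (Error of the continuous relaxation). *For* (QMC) *we have $w/32\le\Gamma\le w/4$. Moreover, for every $t$, every local minimizer has gap at most $\min\{w,8\Gamma\}$.*

**Remark 1.8.** Some assumption on the domain is necessary. Given three-element sets $T_1,\dots,T_n$, consider the base polyhedron of the submodular function $X\mapsto|\bigcup_{i\in X}T_i|/3$. Its integral points are the characteristic vectors of the exact covers of $\bigcup_iT_i$. Hence even feasibility is NP-hard for (GMC) with a general domain.

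**Organization** Section 2 describes $Q$ in terms of networks and reviews related work. Section 3 gives the algorithms for Theorem 1.4 and Corollary 1.6. Section 4 proves Theorems 1.3, 1.5, and 1.7.

## 2 Preliminaries

### 2.1 Definitions and notation

For a nonempty set $V\subseteq N$, put
$$H_V=\{z\in\mathbf R^V\mid z(V)=0\},\qquad A_V=H_V\cap\mathbf Z^V,\qquad b_{ij}=\chi_i-\chi_j .$$
Vectors are extended by zeros when necessary. A sum $\sum_{ij}$ runs over unordered pairs of distinct elements.

A *network* on $V$ consists of conductances $c_{ij}=c_{ji}\ge0$ for $i\ne j$, such that the pairs with $c_{ij}>0$ form a connected graph. Its Laplacian is $L=\sum_{ij}c_{ij}b_{ij}b_{ij}^\top$. Writing $L^+$ for the inverse of $L$ on $H_V$, we set
$$\langle z,z'\rangle=z^\top L^+z',\qquad Q(z)=\langle z,z\rangle=\max_{p\in\mathbf R^V}\,(2p^\top z-p^\top Lp)\tag{2.1}$$
for $z,z'\in H_V$. We call $Q$ the *form* of the network. Orthogonality always refers to $\langle\cdot,\cdot\rangle$. For $|V|\ge2$ and $k\in V$, define
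$$d_k=\sum_{j\ne k}c_{kj},\qquad\delta_k=\sum_{j\ne k}c_{kj}R_{kj},\qquad a_k=\sum_{j\ne k}\frac{c_{kj}}{d_k}\,b_{kj}.$$

An *operation* is an arithmetic operation, a comparison, a rounding to an integer, or a coin toss with a given bias.

### 2.2 Quadratic M-convex functions and networks

The facts in this subsection are known. We include short proofs.

**Proposition 2.1** (cf. [19, 20]). *A positive definite quadratic form on $H_N$, extended by $+\infty$, is M-convex if and only if it is the form of a network.*

*Proof.* The conjugate of $Q/2$ is $p^\top Lp/2$, where $L$ is the inverse of $Q$ on $H_N$ and has the constant vectors as its kernel. By the conjugacy theorem [19], a closed proper convex function is M-convex exactly when its conjugate is submodular and has constant slope in the all-one direction. For $p^\top Lp/2$ this means that the off-diagonal entries of $L$ are nonpositive. Connectivity corresponds to the kernel being one-dimensional. □

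**Lemma 2.2.** *For a network on $V$ with $|V|\ge2$ and for $z\in H_V$, the following hold.*

(i) $\sum_{j\ne k}c_{kj}\langle z,b_{kj}\rangle=z(k)$ *for all $k\in V$.*

(ii) $\sum_{ij}c_{ij}\langle z,b_{ij}\rangle^2=Q(z)$.

(iii) $\sum_kz(k)^2/d_k\le2Q(z)$.

(iv) (Foster [7]) $\sum_k\delta_k=2(|V|-1)$.

*Proof.* With $p=L^+z$, statements (i) and (ii) read $Lp=z$ and $p^\top Lp=Q(z)$. By (i) and the Cauchy–Schwarz inequality, $z(k)^2/d_k\le\sum_jc_{kj}\langle z,b_{kj}\rangle^2$. Summing over $k$ gives (iii). Finally, $\sum_{ij}c_{ij}R_{ij}=\operatorname{tr}(L^+L)=|V|-1$. □

The class of network forms is closed under two ways of removing a variable.

**Lemma 2.3.** *Let $j,k\in V$ be distinct.*

(i) *The restriction of $Q$ to $H_{V\setminus\{k\}}$ is the form of the network with conductances $c_{il}+c_{ik}c_{lk}/d_k$. The orthogonal projection of $z\in H_V$ onto this subspace is $z-z(k)a_k$, and*
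$$Q(z)=Q(z-z(k)a_k)+z(k)^2/d_k .$$

(ii) *Let $Q'$ be the form of the network on $V\setminus\{k\}$ obtained by identifying $k$ with $j$, and put $\sigma z=z-z(k)b_{kj}$. Then*
$$Q'(\sigma z)=\min_{\xi\in\mathbf R}Q(z-\xi b_{kj})=Q(z)-\langle z,b_{kj}\rangle^2/R_{kj}.$$

*Proof.* (i) If $z(k)=0$, maximizing over $p(k)$ in (2.1) replaces $L$ by its Schur complement, which has the stated conductances. The remaining claims follow from $a_k(k)=1$ and $\langle z,a_k\rangle=z(k)/d_k$, the latter being Lemma 2.2 (i).

(ii) Imposing $p(k)=p(j)$ in (2.1) gives $Q'(\sigma z)$. Introducing a Lagrange multiplier for this constraint gives the first equality. The second is a minimization in one variable. □

### 2.3 Review of related problems

**Continuous relaxation for (MC)** The algorithm of [17] chooses a feasible $y$ with $\|y-t\|_1<n$ and then improves it by exchanges. Its correctness relies on local minimizers being global. This fails for (QMC).

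**Example 2.4.** Let $n\ge4$ be even, take the $n$-cycle with unit conductances, and put $s=(1,-1,\dots,1,-1)$. Since $Ls=4s$, we have $Q(s)=n/4$ and $|\langle s,b_{ij}\rangle|\le1/2$. Two nodes at distance $\ell\ge1$ on the cycle satisfy $R_{ij}=\ell(n-\ell)/n\ge1-1/n$.

For $t=(1-1/n)s$ it follows that $|\langle t,b_{ij}\rangle|\le R_{ij}/2$. Thus $y=\mathbf 0$ is a local minimizer with $\|y-t\|_1<n$. Its gap is $(n-1)^2$ times that of $y=s$. □

**Closest vector problem** The problem (QMC) asks for a point of the lattice $(A_N,Q)$ closest to $t$. These lattices are the duals of the lattices of Voronoi's first kind, which are the lattices having a superbase whose Gram matrix is a Laplacian.

For lattices of the first kind with such a superbase given, McKilliam, Grant, and Clarkson [15] solve the closest vector problem in polynomial time. McCormick, Peis, Scheidweiler, and Vallentin [14] extend this to zonotopal lattices. Theorem 1.3 shows that tractability does not pass to the duals.

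For general lattices, approximating the distance within $n^{c/\log\log n}$ is NP-hard for some $c>0$ [6]. The single-exponential exact algorithms of [1, 16] use exponential space; see [9] for special lattices where polynomial space suffices. For our class, Theorem 1.4 approximates the distance within $\mathrm O(\sqrt{\log n})$, and Theorem 1.7 determines the covering radius $\sqrt\Gamma$ within a factor $\sqrt8$.

**Techniques** Each of the two reductions in Section 3 is a step of Babai's nearest plane method [3], performed at one end of a basis. Klein [12] randomizes the rounding in that method. We instead randomize the basis, with probabilities that depend on $t$.

A random elimination order that leads to a harmonic sum is familiar from Kyng and Sachdeva [13]. The number $1-\delta_k/2$ is the resistance curvature of Devriendt and Lambiotte [5]. The formula for two-component forests in Section 4.3 is known; see Kassel and Wilson [11] and Richman, Shokrieh, and Wu [21].

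## 3 Algorithms based on continuous relaxation

We work with the residual $z=t-y$. An *instance* consists of a network on $V$ and a coset $S$ of $A_V$ in $H_V$, and its optimal value is $\mathrm{OPT}=\min_{z\in S}Q(z)$. Initially $V=N$ and $S=t+A_N$. The vector $t$, the conductances, and all $R_{ij}$ are obtained from $f$ in $\mathrm O(n^3)$ operations.

### 3.1 Two reductions

Let $|V|\ge2$ and $k\in V$. Let $\tau\in(-1/2,1/2]$ be the common residue modulo one of the numbers $z(k)$, $z\in S$. Each reduction below creates an instance $(Q',S')$ on $V\setminus\{k\}$ and has a *price* $\pi$. It lifts any $z'\in S'$ to some $z\in S$ with
$$Q(z)\le Q'(z')+\pi .\tag{3.1}$$

**Fix$(k)$.** Let $Q'$ be the restriction of $Q$, and put
$$S'=\{z-\tau a_k\mid z\in S,\ z(k)=\tau\}.$$
Lift $z'$ to $z'+\tau a_k$. The price is $\pi=\tau^2/d_k$.

**Merge$(k)$.** Choose $j\ne k$ with probability $c_{kj}/d_k$. Take $Q'$ and $\sigma$ as in Lemma 2.3 (ii), and put $S'=\sigma S$. The preimages of $z'$ in $S$ form a coset of $\mathbf Zb_{kj}$. Lift $z'$ to a preimage $z$ with $|\langle z,b_{kj}\rangle|\le R_{kj}/2$. The price is $\pi=R_{kj}/4$.

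In both cases $S'$ is a coset of $A_{V\setminus\{k\}}$, and (3.1) follows from Lemma 2.3.

Fix is cheap when $\tau$ is small, but it may discard every optimal solution. Merge keeps the image of every solution, but its price does not decrease with $\tau$. The next lemma quantifies both effects. We write $\mathrm{OPT}'$ for the optimal value of the new instance.

**Lemma 3.1.** *Let $z_*\in S$ be optimal, and put $s=z_*(k)$ and $m=s-\tau\in\mathbf Z$.*

(i) *For* Fix$(k)$,
$$\mathrm{OPT}'\le\mathrm{OPT}+\frac{(\delta_k-2)m^2-2m\tau-\tau^2}{d_k}.$$

(ii) *For* Merge$(k)$,
$$\mathbf E[\pi]=\frac{\delta_k}{4d_k},\qquad\mathbf E[\mathrm{OPT}']\le\mathrm{OPT}-\frac{s^2}{\delta_kd_k}.$$

*Proof.* In both parts, let $j$ be random with distribution $c_{kj}/d_k$. Then $\mathbf E[R_{kj}]=\delta_k/d_k$, and Lemma 2.2 (i) gives $\mathbf E[\langle z_*,b_{kj}\rangle]=s/d_k$.

(i) The vector $z=z_*-mb_{kj}$ lies in $S$ and satisfies $z(k)=\tau$. Moreover,
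$$\mathbf E[Q(z)]=\mathrm{OPT}+\frac{\delta_km^2-2ms}{d_k}=\mathrm{OPT}+\frac{(\delta_k-2)m^2-2m\tau}{d_k}.$$
Passing to $z-\tau a_k\in S'$ subtracts $\tau^2/d_k$.

(ii) The formula for the price is immediate. By Lemma 2.3 (ii),
$$\mathrm{OPT}'\le\mathrm{OPT}-\langle z_*,b_{kj}\rangle^2/R_{kj}.$$
By the Cauchy–Schwarz inequality, the subtracted term has expectation at least $(s/d_k)^2/(\delta_k/d_k)$. □

Part (i) is the central observation. If $\delta_k\le2$ and $\tau=0$, then fixing the variable does not increase the optimal value, even when it is fixed differently from $z_*$. By Foster's identity, a node with $\delta_k<2$ always exists. The margin may be as small as $2/|V|$, however, so the term $-2m\tau$ needs further compensation.

### 3.2 Approximation algorithm

The algorithm has a parameter $\Lambda>0$, which stays the same throughout the recursion.

**Algorithm FixOrMerge**

Step 1: If $|V|=1$, return the zero vector.

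Step 2: Compute $\varepsilon_k=(1+4/\Lambda)\delta_k-2$ for all $k\in V$. If some $\varepsilon_k\le0$, choose such a $k$. Otherwise choose $k$ uniformly at random from $K=\{k\in V\mid\varepsilon_k\le16/\Lambda\}$.

Step 3: With probability $q=\Lambda\tau^2/(1+\Lambda\tau^2)$, apply Merge$(k)$. Otherwise apply Fix$(k)$.

Step 4: Run the algorithm on the new instance, and return the lift of its output.

By Lemma 2.2 (iv), $\sum_k\varepsilon_k<8|V|/\Lambda$. If all $\varepsilon_k$ are positive, it follows that
$$|K|\ge|V|/2 .\tag{3.2}$$
In particular, Step 2 is well defined. The chosen node always satisfies
$$\delta_k\le\frac{2+16/\Lambda}{1+4/\Lambda}\le2+\frac8\Lambda .\tag{3.3}$$

**Lemma 3.2.** *Put $C=3+\Lambda/2$. One execution of Steps 2 and 3 satisfies*
$$\mathbf E\Big[\frac\pi C+\mathrm{OPT}'\Big]\le\Big(1+\frac{256}{\Lambda|V|}\Big)\mathrm{OPT}.$$

*Proof.* Fix an optimal $z_*$ before $k$ is chosen. We first condition on $k$ and use the notation of Lemma 3.1. Since $q=(1-q)\Lambda\tau^2$, inequality (3.3) gives
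$$\mathbf E[\pi\mid k]=(1-q)\frac{\tau^2}{d_k}\Big(1+\frac{\Lambda\delta_k}4\Big)\le C(1-q)\frac{\tau^2}{d_k}.\tag{3.4}$$
Lemma 3.1 also gives
$$\mathbf E[\mathrm{OPT}'\mid k]\le\mathrm{OPT}+\frac{1-q}{d_k}\Big((\delta_k-2)m^2-\tau^2-2m\tau-\frac{\Lambda\tau^2s^2}{\delta_k}\Big).\tag{3.5}$$

Since $m$ is an integer and $|\tau|\le1/2$, we have $|m|\le2|s|$. We claim that
$$-2m\tau-\frac{\Lambda\tau^2s^2}{\delta_k}\le\frac{4\delta_k}\Lambda\,m^2 .\tag{3.6}$$
This is clear if $m=0$. Otherwise put $u=|m\tau|$. The left-hand side is at most $2u-\Lambda u^2/(4\delta_k)$, whose maximum over $u$ is $4\delta_k/\Lambda$. Since $m^2\ge1$, the claim follows.

Combining (3.4), (3.5), and (3.6), we obtain
$$\mathbf E\Big[\frac\pi C+\mathrm{OPT}'\,\Big|\,k\Big]\le\mathrm{OPT}+(1-q)\frac{\varepsilon_km^2}{d_k}\le\mathrm{OPT}+4\max\{\varepsilon_k,0\}\,\frac{z_*(k)^2}{d_k}.$$
If Step 2 finds a node with $\varepsilon_k\le0$, the last term vanishes. Otherwise, by (3.2) and Lemma 2.2 (iii), its expectation is at most
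$$\frac2{|V|}\cdot\frac{64}\Lambda\sum_{k\in V}\frac{z_*(k)^2}{d_k}\le\frac{256}{\Lambda|V|}\,\mathrm{OPT}.\qquad□$$

We now prove Theorem 1.4 (i). Put
$$P_v=\prod_{i=2}^v\Big(1+\frac{256}{\Lambda i}\Big),\qquad P_1=1.$$
We show by induction on $v=|V|$ that the output $z$ satisfies $\mathbf E[Q(z)]\le CP_v\,\mathrm{OPT}$. The case $v=1$ is trivial. For $v\ge2$, inequality (3.1), the induction hypothesis, and Lemma 3.2 give
$$\mathbf E[Q(z)]\le\mathbf E[\pi+CP_{v-1}\mathrm{OPT}']\le CP_{v-1}\,\mathbf E\Big[\frac\pi C+\mathrm{OPT}'\Big]\le CP_v\,\mathrm{OPT}.$$
Since $P_n\le n^{256/\Lambda}$, the choice $\Lambda=256\lceil\ln n\rceil$ yields
$$\mathbf E[Q(z)]\le e\,(3+128\lceil\ln n\rceil)\,\mathrm{OPT}.$$
The solution to (QMC) is $y=t-z$.

For the running time, we store the conductances, the values $R_{ij}$, and one representative of $S$. Inner products are available from
$$2\langle b_{il},b_{kj}\rangle=R_{ij}+R_{lk}-R_{ik}-R_{lj}.$$
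By Lemma 2.3, a reduction and its lift take $\mathrm O(n^2)$ operations, so the total is $\mathrm O(n^3)$. This proves Theorem 1.4 (i).

**Remark 3.3.** For rational input, the numbers have polynomial length. Eliminating a node commutes with identifying two other nodes. Hence each intermediate network arises from the input by identifications followed by a single Schur complement, and its coset lies in the image of $t+A_N$ under the corresponding linear map. Cramer's rule bounds the denominators. We may keep all but one coordinate of the representative in $[0,1)$.

### 3.3 Application to continuous minimizers with a small denominator

Suppose that $Dt\in\mathbf Z^n$. We replace Steps 2 and 3 by the following step.

Step 2′: Choose $k$ with $\delta_k<2$. If $\tau=0$, apply Fix$(k)$. Otherwise apply Merge$(k)$.

Such a $k$ exists by Lemma 2.2 (iv), and both cases preserve the property $DS\subseteq\mathbf Z^V$.

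If $\tau=0$, then $\pi=0$, and $\mathrm{OPT}'\le\mathrm{OPT}$ by Lemma 3.1 (i). If $\tau\ne0$, then $|s|\ge1/D$, and Lemma 3.1 (ii) gives
$$\mathbf E[\pi]=\frac{\delta_k}{4d_k}\le\frac{D^2s^2}{\delta_kd_k}\le D^2\big(\mathrm{OPT}-\mathbf E[\mathrm{OPT}']\big).$$
Thus $\mathbf E[\pi+D^2\mathrm{OPT}']\le D^2\,\mathrm{OPT}$ in both cases. Induction with (3.1) proves Theorem 1.4 (ii).

### 3.4 Exact algorithm

Number the variables as in Theorem 1.5. In this subsection, $a_k$ and $d_k$ refer to the network whose form is the restriction of $Q$ to $H_{\{k,\dots,n\}}$. For any feasible $y$, the vector $x^{(k)}-y$ is the orthogonal projection of $t-y$ onto this subspace. Lemma 2.3 (i) therefore gives
$$x^{(1)}=t,\qquad x^{(k+1)}=x^{(k)}+\big(y(k)-x^{(k)}(k)\big)a_k,$$
$$Q(y-t)=\sum_{k=1}^{n-1}\frac{\big(y(k)-x^{(k)}(k)\big)^2}{d_k}.$$

We perform a depth-first search that tries the values $\lfloor x^{(k)}(k)\rfloor$ and $\lceil x^{(k)}(k)\rceil$ for $y(k)$, for $k=1,\dots,n-1$. By Theorem 1.5, its at most $2^{n-1}$ leaves include all local minimizers, and hence all optimal solutions.

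A node at level $k$ takes $\mathrm O(n-k+1)$ operations, and $\sum_k2^k(n-k+1)=\mathrm O(2^n)$. Only $\mathrm O(n^2)$ numbers are stored. This proves Corollary 1.6.

## 4 Proofs

We first note the tightness of two bounds. In Example 2.4, every coordinate of the local minimizer $\mathbf 0$ differs from that of $t$ by $1-1/n$. So for even $n\ge4$ and $k=1$, no ordering improves the bound in Theorem 1.5. Also, the function $\sum_{i<n}(x(i)-1/2)^2$ on $H_N$ has exactly $2^{n-1}$ integer minimizers, which matches Corollary 1.6.

We repeatedly use the fact that $y$ is a local minimizer if and only if $z=t-y$ satisfies
$$|\langle z,b_{ij}\rangle|\le R_{ij}/2\qquad(i,j\in N).\tag{4.1}$$

### 4.1 Proof of Theorem 1.3

We reduce from the maximum cut problem. Let $G$ be a simple graph on $\{1,\dots,\nu\}$ with edge set $E$, adjacency matrix $B$, and maximum degree $\Delta\ge1$. Put $n=\nu+1$, and take a rational $\varepsilon$ with $0<\varepsilon\le1/(4\Delta)$. Define
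$$c_{ij}=\varepsilon\quad(ij\in E),\qquad c_{in}=1-\varepsilon\deg(i)\quad(i\le\nu),\qquad t=(\tfrac12,\dots,\tfrac12,-\tfrac\nu2),$$
with all other conductances zero.

Deleting row and column $n$ from the Laplacian leaves $I-\varepsilon B$. Hence, if $\bar z$ consists of the first $\nu$ coordinates of $z\in H_N$, then
$$Q(z)=\bar z^\top(I-\varepsilon B)^{-1}\bar z .$$
As $z$ ranges over $t+A_N$, the vector $\bar z$ ranges over $(\mathbf Z+\frac12)^\nu$.

The eigenvalues of $(I-\varepsilon B)^{-1}-(I+\varepsilon B)$ have the form $\lambda^2/(1-\lambda)$ with $|\lambda|\le\varepsilon\Delta$. They therefore lie in $[0,2\varepsilon^2\Delta^2]$. Furthermore,
$$\bar z^\top(I+\varepsilon B)\bar z=\sum_{i\le\nu}(1-\varepsilon\deg(i))\,z(i)^2+\varepsilon\sum_{ij\in E}(z(i)+z(j))^2 .$$

Let $u(z)$ be the number of edges whose ends have the same sign in $z$, and put $\kappa=(\nu-2\varepsilon|E|)/4$. The last expression is at least $\kappa+\varepsilon u(z)$, with equality if $\bar z\in\{\pm\frac12\}^\nu$. If $u_*$ is the number of edges outside a maximum cut, we obtain
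$$Q(z)\ge\kappa+\varepsilon u(z),\qquad\mathrm{OPT}\le\kappa+\varepsilon u_*+\varepsilon^2\Delta^2\nu/2 .$$
Also $\mathrm{OPT}\le(\nu/4)/(1-\varepsilon\Delta)\le\nu/3$. Consequently $Q(z)\le\rho\,\mathrm{OPT}$ implies
$$u(z)-u_*\le\Big(\frac{\varepsilon\Delta^2}2+\frac{\rho-1}{3\varepsilon}\Big)\nu .\tag{4.2}$$

For a cubic graph and $\rho=1+\varepsilon^2$, the right-hand side is at most $5\varepsilon\nu$, while a maximum cut has at least $3\nu/4$ edges. Maximum cut in cubic graphs is NP-hard to approximate within some constant factor [2]. A sufficiently small constant $\varepsilon$ therefore proves the first statement.

For a general graph, take $\rho=1$ and $\varepsilon=1/(4\Delta^2\nu)$. Then (4.2) forces $u(z)=u_*$. Under the exponential time hypothesis, maximum cut has no $2^{o(\nu)}$-time algorithm, by the sparsification lemma [10] and the standard linear-size reduction from 3-SAT. This proves the second statement. □

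### 4.2 Proof of Theorem 1.5

Start with $V_1=N$. Given the network on $V_k$, choose a node with the smallest value of $\delta$, give it the number $k$, and pass to $V_{k+1}=V_k\setminus\{k\}$ by Lemma 2.3 (i). This takes $\mathrm O(n^3)$ operations in total and does not involve $t$. By Lemma 2.2 (iv), in the network on $V_k=\{k,\dots,n\}$ we have
$$\delta_k\le2\Big(1-\frac1{n-k+1}\Big)\qquad(k<n).$$

Let $y$ be a local minimizer, and put $z=t-y$. The vector $u=x^{(k)}-y$ minimizes $Q(u-z)$ over $H_{V_k}$, so it is the orthogonal projection of $z$ onto that subspace. In particular, $\langle u,b_{kj}\rangle=\langle z,b_{kj}\rangle$ for all $j\in V_k$.

We apply Lemma 2.2 (i) to $u$ in the network on $V_k$, whose values $R_{kj}$ are the original ones. Together with (4.1), this gives
$$|u(k)|\le\sum_{j>k}c_{kj}\,|\langle z,b_{kj}\rangle|\le\frac{\delta_k}2\le1-\frac1{n-k+1}$$
for $k<n$. For $k=n$ we have $u=\mathbf 0$. □

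### 4.3 Proof of Theorem 1.7

#### 4.3.1 A key lemma

The *weight* of a forest in the network is the product of its conductances. Let $\Theta$ be the total weight of the spanning trees. For a nonempty set $X\subseteq N\setminus\{n\}$, define $\mu(X)$ so that $\Theta\mu(X)$ is the total weight of the spanning forests whose components are $X$ and $N\setminus X$.

Put $g_{ij}=\langle b_{in},b_{jn}\rangle$, where $b_{nn}=\mathbf 0$. The matrix $(g_{ij})_{i,j<n}$ is the inverse of $L$ with row and column $n$ deleted. The all minors matrix tree theorem [4], together with Jacobi's formula for the minors of an inverse, gives two facts.

(a) $g_{ij}=\sum_{X\ni i,j}\mu(X)$.

(b) For distinct $i,j<n$, the number $\Theta(g_{ii}g_{jj}-g_{ij}^2)$ is the total weight of the three-component spanning forests in which $i$, $j$, and $n$ lie in different components.

Fact (a) implies
$$Q(z)=\sum_X\mu(X)\,z(X)^2\qquad(z\in H_N).\tag{4.3}$$

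**Lemma 4.1.** *Put $M=\sum_X\mu(X)$ and $U=\sum_{ij}c_{ij}R_{ij}^2$. Then $M\le w\le U\le4M$.*

*Proof.* By (4.3), $R_{ij}$ is the total $\mu$-weight of the sets that separate $i$ from $j$. Every $X$ separates the ends of some edge of a minimum spanning tree. Hence $M\le w$.

Choose a spanning tree of the network with probability proportional to its weight. It contains $ij$ with probability $c_{ij}R_{ij}$, since deleting $ij$ leaves a two-component forest separating $i$ from $j$. The expected sum of $R$ over its edges is thus $U$, and so $w\le U$.

For the last inequality we derive the known formula for $M$ (cf. [11, 21]). In a two-component forest, the component avoiding $n$ has one more vertex than it has edges. Counting its vertices by (a) and its edges by (b) gives
$$M=\sum_ig_{ii}-\sum_{ij}c_{ij}(g_{ii}g_{jj}-g_{ij}^2).$$

Put $\alpha_{ij}=g_{ii}-g_{ij}$, so that $\alpha_{ij}+\alpha_{ji}=R_{ij}$. Lemma 2.2 (i), applied to $b_{in}$, shows that $\sum_{j\ne i}c_{ij}\alpha_{ij}=1$ for $i<n$. Since $g_{nn}=0$, it follows that
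$$\sum_ig_{ii}=\sum_{ij}c_{ij}(\alpha_{ij}g_{ii}+\alpha_{ji}g_{jj}).$$
Substitution yields
$$M=\sum_{ij}c_{ij}(\alpha_{ij}^2-\alpha_{ij}\alpha_{ji}+\alpha_{ji}^2)\ge\frac14\sum_{ij}c_{ij}(\alpha_{ij}+\alpha_{ji})^2=\frac U4.\qquad□$$

#### 4.3.2 Proof of the bounds

For the upper bound on $\Gamma$, orient a minimum spanning tree $T$ and write $t=\sum_{ij\in T}\xi_{ij}b_{ij}$. Round the coefficients $\xi_{ij}$ up or down independently, preserving their means. This gives $y\in A_N$ with
$$\mathbf E[Q(y-t)]\le\sum_{ij\in T}R_{ij}/4=w/4 .$$
Hence $\Gamma\le w/4$.

For the lower bound, choose $t(1),\dots,t(n-1)$ independently and uniformly from $\{0,\frac12\}$, and determine $t(n)$ by $t(N)=0$. For each nonempty $X\subseteq N\setminus\{n\}$, the number $t(X)$ lies in $\mathbf Z+\frac12$ with probability $1/2$. In that event $z(X)^2\ge1/4$ for every $z\in t+A_N$. By (4.3) and Lemma 4.1,
$$\Gamma\ge\mathbf E[\mathrm{OPT}]\ge M/8\ge w/32 .$$

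Finally, let $y$ be a local minimizer for an arbitrary $t$, and put $z=t-y$. Lemma 2.2 (ii), (4.1), and Lemma 4.1 give
$$Q(z)=\sum_{ij}c_{ij}\langle z,b_{ij}\rangle^2\le U/4\le M\le\min\{w,8\Gamma\}.\qquad□$$
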